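\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pf}{\noindent\textit{Proof.}~}
\newcommand{\qed}{~$\Box$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{$L_0$ Isotonic Regression Algorithms Using a Cutting Plane Approach}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent \textbf{Abstract:~}
The fastest known algorithm for $L_0$ isotonic regression on a dag with $n$ vertices and $m$ edges computes a transitive closure. It takes $\Ot(\min\{nm,n^\omega\})$ time and can need quadratic space.
We avoid the closure.
For integer weights and any $\varepsilon\ge0$, we come within a factor $1+\varepsilon$ of the optimal error in $\Ot(m\min\{n,1/\varepsilon\})$ time and $\Ot(m)$ space.
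This includes exact regression in near-linear space, and the dependence on $\varepsilon$ is optimal under the All-Nodes Cycle hypothesis.
If $k$ values must change to make the function isotonic, we find an exact regression in $\Ot(\min\{km,\,(n-k)m,\,n^2k^{\omega-2}\})$ time.
For unweighted functions we also approximate the number of unchanged values, in $\Ot(m\sqrt{n/\varepsilon})$ time.
The main tool is a cutting plane method that adds a whole matching of violating pairs at a time and records only $\Ot(n)$ pairs in all.
The algorithms are deterministic except possibly for a flow algorithm, which is used as a black box.

\section{Introduction}

Suppose loan applications have been rated by hand, and an applicant who is at least as good as another in every respect should not receive a lower rating.
Some ratings will break this rule.
Since ratings are ordered but are not numbers, a natural repair is to change as few as possible.

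Formally, let $G=(V,E)$ be a connected dag with $n\ge2$ vertices and $m$ edges, and write $u\prec v$ if there is a path from $u$ to $v\ne u$.
A function $g$ on $V$ is \textit{isotonic} if $u\prec v$ implies $g(u)\le g(v)$.
We are given a function $f$ with linearly ordered values, and integer weights $w(v)\in[0,U]$.
The \textit{error} of $g$ is the total weight of the vertices where $g\ne f$.
An \textit{$L_0$ isotonic regression} is an isotonic function of least error, and we denote that error by $\OPT$.
We let $k$ be the least error when all weights are replaced by 1, and assume $k\ge1$.
The notation $\Ot$ hides powers of $\log nU$, $\lg$ is the binary logarithm, and $\omega$ is any exponent for which $n\times n$ Boolean matrices can be multiplied in $O(n^\omega)$ time.

Early algorithms found a heaviest antichain in the order formed by the violating pairs, taking $\Theta(n^3)$ time~\cite{Feelders,Rademaker}.
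Stout~\cite[Theorem 1]{Stout21} combined this approach with modern flow algorithms and obtained $\Ot(\min\{nm,n^\omega\})$ time for both $L_0$ and $L_1$.
The $L_1$ half of that theorem has been superseded: for $p\ge1$, $L_p$ regression can be done by flows on $G$ itself in almost linear time~\cite{Chen}.
For $L_0$ we know of no later improvement.
Faster flows do not help, because the bottleneck is constructing a violator dag from the transitive closure.
On a sparse dag this can take quadratic time and space.

Theorem~\ref{thm:main} improves the $L_0$ bound in three ways.
For exact regression it replaces a factor of $n$ by $\min\{k,n-k\}$ in the bound $nm$, and replaces $n^\omega$ by $n^2k^{\omega-2}$.
It attains the bound $\Ot(nm)$ in near-linear space.
It also makes that bound one end of a tradeoff, $\Ot(m/\varepsilon)$ time for relative error $\varepsilon$, which is conditionally optimal throughout its range.
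We do not lower the worst-case time of exact regression when $k$ and $n-k$ are both $\Theta(n)$. Proposition~\ref{prop:lower} gives a reason for this.

The closest work on approximation is by Azarmehr et al.~\cite{Azarmehr}, who estimate $k$ for Boolean functions when $G$ arrives as a stream.
They estimate the size of a bipartite matching using $\mathrm{poly}(\log n,1/\varepsilon)$ queries for the neighborhood of a set.
In our setting such a query is one pass over $G$, so near-linear time for \textit{fixed} $\varepsilon$ is to be expected from their work.
The difficulty addressed here is the linear dependence on $1/\varepsilon$, which lets one algorithm reach all the way to the exact weighted problem.
The auction algorithm of Assadi, Liu and Tarjan~\cite{ALT} uses $O(1/\varepsilon^2)$ maximal matchings.
Assadi~\cite{Assadi} needs only $O(\log n/\varepsilon)$ rounds, but assigns a sampling weight to every edge, and here that would mean listing the violating pairs.

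Cutting planes were applied to bipartite vertex cover, one edge at a time, by Blikstad et al.~\cite{Blikstad}.
Analytic centers with pruning of constraints are due to Atkinson and Vaidya~\cite{AV}, and Ye~\cite{Ye} analyzed multiple cuts.
We show that when $q$ cuts form a matching they make, up to logarithmic factors, $q$ times the progress of one cut.

Flow algorithms are only used as subroutines.
Let $\mathcal F(M)\ge M$ be the time to find an integral minimum cost flow, with integral optimal vertex prices, in a network of size $M$ whose data are integers of magnitude $(nU)^{O(1)}$.
Wice~\cite[Theorem 2.1]{Wice} gives a Las Vegas algorithm with expected time $\mathcal F(M)=\Ot(M)$. Restarting runs that take too long keeps its space at $\Ot(M)$.
Our stated bounds use this algorithm.
For $U=n^{O(1)}$ one may instead use the deterministic $M^{1+o(1)}$ algorithm of~\cite{Brand}, finding the prices by a second flow computation (shortest paths in the residual network).
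All results are then deterministic, with an additional factor $n^{o(1)}$.

Section~\ref{sec:background} restates the problem as vertex cover.
Section~\ref{sec:L0} gives the main theorem and the cutting plane algorithm, and Section~\ref{sec:partition} shows how partitioning supplies the cuts.
Section~\ref{sec:few} treats functions with few changed or few unchanged values.
Section~\ref{sec:final} has the lower bound and a table of results.

\section{Background}\label{sec:background}

Write $u\lhd v$, and call $u,v$ a \textit{violating pair}, if $u\prec v$ and $f(u)>f(v)$.
The relation $\lhd$ is a partial order.
Let $H$ be the bipartite graph with sides $A=\{v^+:v\in V\}$ and $B=\{v^-:v\in V\}$, and an edge $u^+v^-$ whenever $u\lhd v$.
Both copies of $v$ have weight $w(v)$.
A \textit{cover} is a set of vertices meeting every edge.
The following is a form of the standard antichain characterization.

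\begin{lemma}\label{lem:cover}
The least weight of a cover of $H$ is $\OPT$.
Any cover $C$ yields, in $O(m)$ time, an isotonic function with error at most $w(C)$.
\end{lemma}
\pf
If $g$ is isotonic then $\{v^+:g(v)<f(v)\}\cup\{v^-:g(v)>f(v)\}$ is a cover whose weight is the error of $g$.
Conversely, the set $S$ of vertices with neither copy in $C$ contains no violating pair.
Let $g(v)=\max\{f(u):u\in S,\ u\preceq v\}$, or the least value of $f$ if there is no such $u$.
Then $g$ is isotonic, agrees with $f$ on $S$, and can be computed in topological order.\qed

In particular, the largest antichain of $\lhd$ has $n-k$ elements.
A similar pass in topological order, or its reverse, finds the neighbors in $H$ of any subset of $A$ or $B$.

Given nonnegative integer capacities $b_v$, a \textit{$b$-matching} is a multiset $M$ of edges in which each vertex $v$ occurs at most $b_v$ times.
A vertex occurring exactly $b_v$ times is \textit{saturated}, and $M$ is \textit{maximal} if the saturated vertices form a cover.
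Their total capacity is at most $2|M|$, while every cover has capacity at least $|M|$.
The next lemma is proven in Section~\ref{sec:partition}.

\begin{lemma}\label{lem:oracle}
For capacities of size $(nU)^{O(1)}$, a maximal $b$-matching of any induced subgraph of $H$ can be found in $\Ot(\mathcal F(O(m)))$ time.
\end{lemma}

Our approach has three parts.
\begin{itemize}
\item Keep a small set of recorded edges of $H$, and use flows to find a well-centered fractional cover of them.
\item Round it, and use Lemma~\ref{lem:oracle} to find a matching of edges that it misses. If the matching is large, record part of it and repeat. Otherwise the cover can be completed cheaply.
\item When $k$ or $n-k$ is small, construct a small violator dag directly.
\end{itemize}

\section{$L_0$ Isotonic Regression}\label{sec:L0}

\begin{theorem}\label{thm:main}
Let $G$ be a dag with a function $f$ and integer weights in $[0,U]$.
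\begin{enumerate}
\item[a)] For any $0\le\varepsilon\le1$, an isotonic function with error at most $(1+\varepsilon)\OPT$ can be found in
$$\Ot\bigl(m\cdot\min\{n,\ 1/\varepsilon,\ \OPT+1\}\bigr)$$
time and $\Ot(m)$ space. For $\varepsilon=0$ it is an exact $L_0$ isotonic regression.
\item[b)] An exact $L_0$ isotonic regression can be found in
$$\Ot\bigl(\min\{km,\ (n-k)m,\ n^2k^{\omega-2}\}\bigr)$$
time, without knowing $k$ in advance.
\item[c)] If all weights are 1 and $0<\varepsilon\le1$, an isotonic function that changes at most $(1+\varepsilon)k$ values and keeps at least $(1-\varepsilon)(n-k)$ values can be found in $\Ot(m\sqrt{n/\varepsilon})$ time.
\end{enumerate}
The outputs are always correct and the times are expected times.
\end{theorem}

We prove a) in this section, and b) and c) in Section~\ref{sec:few}.

\subsection{Cutting Planes}

For now $H$ can be any bipartite graph, with sides $A$ and $B$, $N\ge2$ vertices, and nonnegative integer weights $w_v$ of total $W>0$.
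Let $\tau$ be the least weight of a cover.
We first aim for additive error $\eta W$, where $0<\eta\le1$.

For $x\in[0,1]^{A\cup B}$ define the \textit{cost} $c(x)=\sum_v w_vx_v/W$, and the \textit{slack} $s_e(x)=x_u+x_v-1$ of an edge $e=uv$.
For a set $R$ of edges let $P(R)$ be the set of such $x$ with $s_e(x)\ge0$ for all $e\in R$, and let $c(R)$ be the least cost in $P(R)$.
Thus $c(R)\le\tau/W$.
For $0<\theta\le1$ let
$$C_\theta(x)=\{u\in A:x_u\ge\theta\}\cup\{v\in B:x_v>1-\theta\}.$$
The average weight of $C_\theta(x)$ over $\theta$ is $Wc(x)$, so the lightest of these sets, found by sorting, weighs at most $Wc(x)$.
Every edge missed by $C_\theta(x)$ has $s_e(x)<0$.

The algorithm keeps a set $R$ of \textit{recorded} edges and a multiset $\LL$ of \textit{live} edges, all of which are recorded.
Each live edge has a \textit{reference slack} $r_e>0$.
For a multiplier $\lambda\ge1$ put
$$\Phi(x)=\lambda c(x)+\sum_{e\in\LL}\lg\frac{r_e}{s_e(x)},\qquad D=\min_{x\in P(R)}\Phi(x),$$
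where $\Phi=\infty$ if a live slack is 0.
A \textit{center} is a point $x\in P(R)$ with $\Phi(x)\le D+1$.
The $r_e$ only add a constant to $\Phi$, so they do not affect which points are centers.
The algorithm is in Figure~\ref{fig:alg}.
Its capacities satisfy $\sum_v b_v\le2N$ and $w_v\le b_vW/N$.

\begin{figure}
Set $b_v=1+\lfloor Nw_v/W\rfloor$, $q=1+\lfloor\eta N/4\rfloor$ and $R=\emptyset$.
For $\lambda=1,2,4,\ldots$ perform the following \textit{phase}.
\begin{enumerate}
\item Set $\LL=\emptyset$.
\item Repeat the following \textit{round}.
 \begin{enumerate}
 \item Find a center $x$, and let $Z=\{e\in\LL:s_e(x)>16r_e\}$.
 \item \textit{Retire.} If $|Z|\ge q$, remove $Z$ from $\LL$, but not from $R$, and begin the next round.
 \item Let $C$ be the lightest set $C_\theta(x)$. Find a maximal $b$-matching of $H-C$. If it has fewer than $q$ edges, go to step 3.
 \item \textit{Cut.} Let $M$ consist of $q$ of its edges, counted with multiplicity. Add $M$ to $R$ and to $\LL$. Find a new center $x'$, and set $r_e=4s_e(x')$ for $e\in M$.
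 \end{enumerate}
\item Let $C^+$ be $C$ together with the saturated vertices of $H-C$. If $4(|\LL|+1)\le\eta\lambda$, return $C^+$.
\end{enumerate}
\caption{Finding a cover of weight at most $\tau+\eta W$}\label{fig:alg}
\hrulefill
\end{figure}

\begin{lemma}\label{lem:center}
Every center $x$ satisfies
\begin{enumerate}
\item[i)] $1/(4\lambda)\le s_e(x)\le1$ for all $e\in\LL$;
\item[ii)] $\lambda(c(x)-c(R))\le2|\LL|+2$.
\end{enumerate}
Consequently $1/\lambda\le r_e\le4$ for all live edges. Moreover,
\begin{equation}\label{eq:upper}
D\le\lambda c(R)+1+|\LL|\lg(4\lambda).
\end{equation}
\end{lemma}
\pf
For $y\in P(R)$ let $y^\uparrow=(1-1/\lambda)y+(1/\lambda)\mathbf 1$.
Then $\lambda c(y^\uparrow)\le\lambda c(y)+1$, and $s_e(y^\uparrow)\ge\max\{s_e(y),1/\lambda\}$ for all $e\in R$.
For any one live edge $e$ this gives
$$\Phi(x)-1\le\Phi(x^\uparrow)\le\Phi(x)+1-\lg\bigl(s_e(x^\uparrow)/s_e(x)\bigr),$$
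which proves i).
Let $y$ have cost $c(R)$. Evaluating $\Phi$ at $y^\uparrow$ gives (\ref{eq:upper}).
At $(x+y)/2$ every live slack is at least half of its value at $x$, so
$$\Phi(x)-1\le\Phi((x+y)/2)\le\Phi(x)-\lambda(c(x)-c(R))/2+|\LL|,$$
which proves ii).\qed

Every round but the last of a phase raises $D$.
Further, in a cut round the old live slacks cannot move much unless $D$ rises by a comparable amount.

\begin{lemma}\label{lem:round}
Let $D$ and $D'$ be the values before and after a retire round or a cut round. Then $D'\ge D+q$.
In a cut round, $s_e(x')-s_e(x)\ge r_e/4$ for $e\in M$, and the edges $\LL$ that were live before the round satisfy
\begin{equation}\label{eq:move}
\sum_{e\in\LL}\min\left\{1,\frac{(s_e(x')-s_e(x))^2}{r_e^2}\right\}\le1090\,(D'-D).
\end{equation}
\end{lemma}
\pf
Let $\Phi$ and $\Phi'$ be the functions before and after the round.

In a retire round, take any $y\in P(R)$.
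Since $\Phi'$ is convex and the edges of $Z$ have nonnegative slack at $y$,
\begin{align*}
2D\le2\Phi((x+y)/2)&\le\Phi'(x)+\Phi'(y)+2\sum_{e\in Z}\lg\frac{2r_e}{s_e(x)}\\
&=\Phi(x)+\Phi'(y)+\sum_{e\in Z}\lg\frac{4r_e}{s_e(x)}\le D+1+\Phi'(y)-2|Z|.
\end{align*}
Hence $D'\ge D+2q-1\ge D+q$.

In a cut round $\Phi'(x')=\Phi(x')+2q$, and $x'$ is feasible for the old $R$.
Therefore
$$D\le\Phi(x')\le D'+1-2q,$$
and again $D'\ge D+q$.
For $e\in M$ we have $s_e(x)<0$ and $s_e(x')=r_e/4$.

For an old live edge write $s=s_e(x)$, $s'=s_e(x')$ and $z_e=|s-s'|/(s+s')$.
Then $z_e^2\le\lg(1/(1-z_e^2))=\lg((s+s')^2/(4ss'))$, so
$$\sum_{e\in\LL}z_e^2\le\Phi(x)+\Phi(x')-2\Phi((x+x')/2)\le(D+1)+(D'+1-2q)-2D\le D'-D.$$
If $e\notin Z$ then $s+s'\le32r_e+|s-s'|$, and thus $z_e\ge\min\{1,|s-s'|/r_e\}/33$.
The edges of $Z$ contribute at most $|Z|<q\le D'-D$ to (\ref{eq:move}).
Finally, $33^2+1=1090$.\qed

\subsection{Bounding the Live Edges}

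By (\ref{eq:upper}), we can limit the rise in $D$ by showing that few edges are live.
Lemma~\ref{lem:round} says that $x'-x$ stretches every new edge while hardly moving the old ones.
The next lemma shows that this cannot happen often.
It is an analogue, for squared differences, of the sparsity of parallel greedy spanners~\cite{HHT,BHHT}.
The use of entropy as a potential for a sequence of matchings goes back to the cut-matching game of~\cite{KKOV}.
For a function $\delta$ on vertices and an edge $e=uv$, write $\delta(e)=|\delta(u)-\delta(v)|$.

\begin{lemma}\label{lem:sparse}
Let $M_1,\ldots,M_T$ be $b$-matchings, and let $N'=\sum_vb_v$.
Let $\delta_1,\ldots,\delta_T$ be real functions on the vertices with $\delta_t(e)\ge1$ for all $e\in M_t$, and put
$$a_t=\sum_{j<t}\ \sum_{e\in M_j}\min\{1,\delta_t(e)^2\}.$$
Then for every $K\ge1$,
$$\sum_t|M_t|\le65KN'\ln N'+\frac1K\sum_ta_t.$$
\end{lemma}
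\pf
Replace each $v$ by $b_v$ copies, so that every $M_t$ becomes an ordinary matching on $N'$ vertices.
We choose a set $J$ of indices, working from $t=T$ down to 1.
Call $e\in M_t$ \textit{open} if $\sum_{j\in J,\,j>t}\min\{1,\delta_j(e)^2\}<1/4$, and let $M_t'$ be the set of open edges in $M_t$.
Put $t$ in $J$ iff $|M_t'|\ge a_t/K$.

Let $h=\sum_{t\in J}|M_t'|$.
The open edges with indices outside $J$ number at most $\sum_ta_t/K$.
The edges that are not open number at most $4\sum_{j\in J}a_j\le4Kh$.
It therefore suffices to show $h\le13N'\ln N'$.

Let $X$ be a uniformly random vertex.
For $j\in J$ let $Y_j=\delta_j(X)+\xi_j$, where the $\xi_j$ are standard normal variables independent of each other and of $X$.
Write $Y_{>t}$ for $(Y_j)_{j\in J,\,j>t}$.
By the chain rule for mutual information, measured in nats,
\begin{equation}\label{eq:chain}
\sum_{t\in J}I(X;Y_t\mid Y_{>t})\le\ln N'.
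\end{equation}

Fix $t\in J$ and $e=uv\in M_t'$, and let $I_e$ denote mutual information given the event $X\in\{u,v\}$.
Since $\delta_t(e)\ge1$, guessing $X$ from $Y_t$ by the nearer mean fails with probability at most $\Pr(\xi_t>1/2)<0.31$.
Fano's inequality gives $I_e(X;Y_t)>0.074$.
On the other hand, $I_e(X;Y_{>t})$ is at most the average Kullback--Leibler divergence of the two conditional laws of $Y_{>t}$ from any fixed law.
Take the normal law with identity covariance centered midway between their means.
As $e$ is open, this gives
$$I_e(X;Y_{>t})\le\frac18\sum_{j\in J,\,j>t}\delta_j(e)^2<\frac1{32}.$$
Hence $I_e(X;Y_t\mid Y_{>t})\ge I_e(X;Y_t)-I_e(X;Y_{>t})>1/25$.

The matching $M_t'$ partitions the vertices into pairs and singletons. Let $\Pi$ be the part containing $X$.
Since $\Pi$ is a function of $X$,
$$I(X;Y_t\mid Y_{>t})\ge I(X;Y_t\mid Y_{>t},\Pi)\ge\frac{2|M_t'|}{25N'}.$$
With (\ref{eq:chain}) this gives $h\le12.5N'\ln N'$.\qed

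\begin{lemma}\label{lem:phase}
Consider a phase with multiplier $\lambda$. Let $\Lambda=\lg(16\lambda N)$, and let $\gamma=\lambda(\tau/W-c(R))$ at its start.
The phase has $O(1+(\gamma+N\Lambda^5)/q)$ rounds, and between rounds
$$|\LL|\le\gamma/16+O(N\Lambda^4).$$
\end{lemma}
\pf
Fix a moment between rounds, and let $\Delta$ be the increase in $D$ since the phase began.
Initially $\LL=\emptyset$ and $D=\lambda c(R)$, so (\ref{eq:upper}) gives
\begin{equation}\label{eq:Delta}
\Delta\le\gamma+1+\Lambda|\LL|.
\end{equation}
By Lemma~\ref{lem:center} the reference slacks lie in at most $\Lambda$ ranges of the form $[\rho,2\rho)$.
Fix one range.
Let $M_t$ consist of the edges added in the $t$th cut round of the phase that are still live and have $r_e$ in this range.
These edges have been live ever since they were added.
With $x,x'$ the centers of that round, define
$$\delta_t(u)=4(x_u'-x_u)/\rho\quad(u\in A),\qquad\delta_t(v)=-4(x_v'-x_v)/\rho\quad(v\in B).$$
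Then $\delta_t(e)=4|s_e(x')-s_e(x)|/\rho$.
By Lemma~\ref{lem:round} this is at least 1 on $M_t$.
On earlier $M_j$ it is at most $8|s_e(x')-s_e(x)|/r_e$.
By (\ref{eq:move}), $a_t$ is at most $c_0=64\cdot1090$ times the increase in $D$ during that round.
No round decreases $D$, so $\sum_ta_t\le c_0\Delta$.

Apply Lemma~\ref{lem:sparse} with $K=32c_0\Lambda^2$ and $N'\le2N$, and add over the ranges:
$$|\LL|\le\frac{\Delta}{32\Lambda}+O(N\Lambda^4).$$
Substituting this in (\ref{eq:Delta}) gives $\Delta\le2\gamma+O(N\Lambda^5)$, and the bound on $|\LL|$ follows.
Every round but the last adds at least $q$ to $\Delta$, which bounds the number of rounds.\qed

\begin{proposition}\label{prop:additive}
The algorithm of Figure~\ref{fig:alg} returns a cover of weight at most $\tau+\eta W$.
It uses $O(\min\{N,1/\eta\}\log^6(N/\eta))$ rounds and records $O(N\log^6(N/\eta))$ edges, counted with multiplicity.
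\end{proposition}
\pf
The set $C^+$ of step 3 is a cover.
The vertices added to $C$ have total capacity at most $2(q-1)\le\eta N/2$, and hence weight at most $\eta W/2$.
By Lemma~\ref{lem:center} ii),
\begin{equation}\label{eq:end}
\frac\tau W\le\frac{w(C^+)}W\le c(R)+\frac{2|\LL|+2}\lambda+\frac\eta2.
\end{equation}
If $C^+$ is returned, the right side is at most $\tau/W+\eta$.

Otherwise $\eta/2<(2|\LL|+2)/\lambda$, and (\ref{eq:end}) gives $\tau/W-c(R)\le(4|\LL|+4)/\lambda$.
The next phase doubles $\lambda$, so its value of $\gamma$ is at most
$$8|\LL|+8\le\gamma/2+O(N\Lambda^4).$$
In the first phase $\gamma\le1$, and $\Lambda$ increases from phase to phase.
By induction, $\gamma$ and $|\LL|$ are $O(N\Lambda^4)$ in every phase.

A phase other than the last therefore has $\lambda=O(N\lg^4(16\lambda N)/\eta)$, which forces $\lambda\le(N/\eta)^{O(1)}$.
So there are $O(\log(N/\eta))$ phases, and $\Lambda=O(\log(N/\eta))$.
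Each phase has $O(N\Lambda^5/q)$ rounds, and each round records at most $q$ edges.
Finally, $N/q\le\min\{N,4/\eta\}$.\qed

\subsection{Finding Centers by Flows}\label{sec:centers}

A center can be found by a standard kind of scaling for separable convex problems~\cite{HS,AHO}.
We give the details so that only an ordinary flow algorithm is needed.
In our application $\lambda$, $W$ and $|\LL|$ are at most $(nU)^{O(1)}$.

Let $\Gamma$ be the least power of 2 that is at least $4(\lambda+|\LL|)$.
Rounding the coordinates of a minimizer of $\Phi$ up to multiples of $1/\Gamma$ decreases no slack and increases $\Phi$ by at most $1/4$.
On this grid use integer variables $p_u=\Gamma x_u$ for $u\in A$ and $p_v=\Gamma(1-x_v)$ for $v\in B$, with an extra variable $p_0=0$.
Then $s_{uv}(x)=(p_u-p_v)/\Gamma$.

Let $Q=4\Gamma^2W$, so that $Q\lambda c(x)$ is an integral affine function of $p$.
For $1\le j\le\Gamma$ let $\psi(j)$ be an integer within 1 of $-Q\lg j$, computed when needed.
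The second differences of $-Q\lg j$ are at least $Q/j^2\ge4$, so $\psi$ is convex.
Thus, up to a constant and an error of at most $|\LL|$, the function $Q\Phi$ equals
$$\phi(p)=\sum_a\phi_a(p_{u(a)}-p_{v(a)}).$$
Here each $\phi_a$ is convex and integer valued on an interval of integers in $[0,\Gamma]$, and is infinite elsewhere.
There is one term for each vertex (paired with $p_0$), each recorded edge and each live edge.
Since $1/4+2|\LL|/Q<1$, a minimizer of $\phi$ is a center.

Start from $x=\mathbf 1$.
Given the current integer point $p$, let $d_a$ be the current argument of $\phi_a$.
Let $\hat\phi_a$ be the linear interpolation of $\phi_a$ at those of the points $d_a$ and $d_a\pm2^i$ $(i\ge0)$ that lie in its domain, and let it be infinite beyond them.
Minimizing $\hat\phi=\sum_a\hat\phi_a$ over real $p$ is the dual of a minimum cost flow problem~\cite{AHO}.
Each breakpoint gives an arc, whose cost is determined by the breakpoint and whose capacity is the jump in slope. The linear parts give supplies.
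The extreme breakpoints have infinite jumps, which can be replaced by any number exceeding the sum of the finite capacities and absolute supplies.
The breakpoints are integers, and the slopes become integers when multiplied by $\Gamma$.
So the vertex prices give an integer minimizer $p'$ of $\hat\phi$, and $\phi(p')\le\hat\phi(p')$ by convexity.

Let $p^*$ minimize $\phi$, with arguments $d_a^*$.
If $d_a^*\ne d_a$, then $(d_a+d_a^*)/2$ lies between consecutive breakpoints that both lie between $d_a$ and $d_a^*$.
On that interval $\phi_a$ is below its chord, so $\hat\phi_a((d_a+d_a^*)/2)\le(\phi_a(d_a)+\phi_a(d_a^*))/2$.
This also holds if $d_a^*=d_a$.
Adding over $a$ gives $\phi(p')\le(\phi(p)+\phi(p^*))/2$.
Each step thus halves an integer gap of size $(nU)^{O(1)}$.
A center is found by $O(\log nU)$ flow computations on networks of size $\Ot(N+|R|+|\LL|)$.

\subsection{Relative Error}

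The total weight $W$ may be far larger than $\tau$.
We reduce it to $O(\tau)$ by an approximate form of the monotonicity of parametric minimum cuts~\cite{GGT}.

Find a maximal $b$-matching with $b=w$.
Its saturated vertices form a cover $X$ whose weight $\beta$ satisfies $\tau\le\beta\le2\tau$.
If $\beta=0$ we are done.
Otherwise replace $\varepsilon$ by $\max\{\varepsilon,1/(\beta+1)\}$.
This is harmless, because an integer excess of at most $\tau/(\beta+1)$ is zero.
Set $\eta=\varepsilon/(20(\lg W+1))$.

We repeatedly commit some vertices to the output, delete them, and delete the vertices that become isolated.
Let $H_1$ be the current graph, and let $A'$ and $B'$ be its vertices in $A\cap X$ and $B\setminus X$.
All neighbors of $B'$ in $H_1$ lie in $A'$.
While $w(B')>4\beta$, do the following.
Let $w'$ equal $w$ on $A'$, and equal $w$ scaled down to total $4\beta$ on $B'$.
Apply Proposition~\ref{prop:additive} to the subgraph $H'$ induced by $A'\cup B'$, with weights $w'$ (after clearing denominators).
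This gives a cover $C$ of $H'$ whose weight is within $5\eta\beta\le\beta$ of optimal.
Commit $Y=C\cap A'$.

Since $A'$ covers $H'$, we have $w'(C)\le2\beta$.
All neighbors of $B'\setminus C$ lie in $Y$, so those vertices are deleted and $w(B')$ is at least halved.
There are thus at most $\lg W$ repetitions.

To bound the loss from committing $Y$, let $C^*$ be an optimal cover of $H_1$, and let $T=(C^*\cap B')\setminus C$.
The set $(Y\cap C^*)\cup((C\cup C^*)\cap B')$ covers $H'$.
Comparing its weight with that of $C$ gives
$$w(Y\setminus C^*)\le w'(T)+5\eta\beta\le w(T)+5\eta\beta.$$
All neighbors of $T$ lie in $Y$, so $(C^*\setminus T)\cup Y$ covers $H_1$.
It contains $Y$ and weighs at most $w(C^*)+5\eta\beta$.
Each repetition therefore loses at most $5\eta\beta$.

Now do the same with $A$ and $B$ interchanged.
The graph that remains has weight at most $9\beta$.
Cover it by one more use of Proposition~\ref{prop:additive}, or take all of it if its weight is 0.
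The total excess is at most $(10\lg W+9)\eta\beta\le\varepsilon\tau$.

For the graph $H$ of Section~\ref{sec:background}, $N=2n$ and $\tau=\OPT$.
There are $\Ot(\min\{n,1/\varepsilon,\OPT+1\})$ rounds in all, and only $\Ot(n)$ edges are recorded at any time.
By Lemma~\ref{lem:oracle} and Section~\ref{sec:centers}, a round takes $\Ot(\mathcal F(\Ot(m)))$ time.
Together with Lemma~\ref{lem:cover}, this proves Theorem~\ref{thm:main} a).~$\Box$

\section{Partitioning}\label{sec:partition}

Partitioning~\cite{HQ,Stout13} solves $L_1$ regression by splitting the range of values in half, solving a binary problem, and recursing on two disjoint subgraphs.
It is not known to solve $L_0$ regression.
We show that it does give a maximal $b$-matching of $H$, which proves Lemma~\ref{lem:oracle}.

Vertices outside the given induced subgraph get capacity 0.
As edges are added to the matching, the capacities of their endpoints are reduced.
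Call a violating pair $u\lhd v$ \textit{available} if $u^+$ and $v^-$ both have positive remaining capacity.
A recursive call is given a set $S\subseteq V$ and an interval $I$ of the sorted distinct values of $f$, with the following invariant.
\begin{quote}
If $u\lhd v$ is available and $f(u),f(v)\in I$, then every path from $u$ to $v$ lies in $S$.
\end{quote}
The call will leave no such pair available.
Initially $S=V$ and $I$ contains all values.
If $|I|=1$ there is nothing to do.

Otherwise split $I$ into a lower half $I_0$ and an upper half $I_1$.
Give the edges of $G[S]$ infinite capacity.
Join a source to each $u\in S$ with $f(u)\in I_1$, using the remaining capacity of $u^+$.
Join each $v\in S$ with $f(v)\in I_0$ to a sink, using the remaining capacity of $v^-$.
Find an integral maximum flow.
Each unit of it travels from some $u$ to some $v$ with $u\lhd v$, and we add $u^+v^-$ to the matching.

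Let $S_1$ be the vertices of $S$ reachable from the source in the residual network, and let $S_0=S\setminus S_1$.
No edge of $G$ goes from $S_1$ to $S_0$.
Consider a pair $u\lhd v$ with values in $I$ that is still available.
If $f(u)\in I_1$ then $u\in S_1$, so all paths from $u$ to $v$ lie in $S_1$.
If $f(v)\in I_0$ then $v\in S_0$, so they all lie in $S_0$.
These cannot both occur, so the two values are in the same half.
Hence the invariant holds for $(S_0,I_0)$ and $(S_1,I_1)$, and recursing on these completes the call.

There are at most $\lceil\lg n\rceil$ levels.
The sets $S$ on one level are disjoint, so a level needs a single flow computation of size $O(m)$.

The endpoints of the flow paths can be found without tracing the paths.
Visit the vertices in topological order, passing along lists of items of the form (origin, amount).
At each vertex, concatenate the incoming lists and split the result according to the outgoing flows.
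A split divides at most one item, so there are $O(m)$ items.
Storing the lists in balanced trees with subtree sums, this takes $O(m\log m)$ time.~$\Box$

\section{Few Changed or Few Unchanged Values}\label{sec:few}

A \textit{violator dag} is here a dag on $V$ whose reachability order is $\lhd$.
Given one with $\hat m$ edges, exact regression takes one flow computation of size $O(n+\hat m)$, as in~\cite{Stout21}.
Use arcs of infinite capacity $u^+\to v^-$ for its edges $(u,v)$, and $v^-\to v^+$ for all $v$.
Join a source to each $v^+$, and each $v^-$ to a sink, with capacity $w(v)$.
There is a path from $u^+$ to $v^-$ iff $u\lhd v$, so a minimum cut is a minimum cover of $H$.

With unit weights, decomposing the flow as in Section~\ref{sec:partition} gives a maximum matching of $H$.
Linking the matched pairs partitions $V$ into the fewest possible chains of $\lhd$, and their number is the size of the largest antichain~\cite{Fulkerson}.

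\subsection{Few Changed Values}

Apply Lemma~\ref{lem:oracle} with unit capacities.
The saturated vertices give a set $X\subseteq V$ of size $p\le2k$ that meets every violating pair.
There are thus at most $2pn$ violating pairs.
They can be listed once we know the successors and predecessors of each vertex of $X$, and searching from each vertex of $X$ finds these in $O(pm)$ time.

Alternatively, cut the topological order into blocks of $p$ vertices, and process the blocks in order.
For each block we compute the Boolean matrix telling which vertices of $X$ reach which vertices of the block.
Multiply the matrices of the earlier blocks by the corresponding parts of the adjacency matrix, and take their union.
Mark the vertices of $X$ in the block as reaching themselves, and multiply by the reflexive transitive closure of the block.
In total this takes $\Ot((n/p)^2p^\omega)$ time.
Predecessors are found symmetrically.

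One flow computation of size $O(kn)$ then gives an exact regression for the weights $w$.
The time is $\Ot(\min\{km,n^2k^{\omega-2}\})$.

\subsection{Few Unchanged Values}\label{sec:width}

Here we use chain compression of a transitive closure~\cite{Jagadish}, together with divide and conquer on the topological order, as used for path covers in~\cite{Caceres}.
The chains are chains of $\lhd$, and $G$ itself may have any width.

Let $S$ be an interval of the topological order, so that paths between vertices of $S$ stay in $S$.
Suppose $S$ has been partitioned into $p$ chains of $\lhd$.
For a chain $v_1\lhd v_2\lhd\cdots$ and a vertex $v\in S$, the $v_i$ with $v_i\prec v$ form a prefix of the chain.
One pass over $G[S]$ finds these prefixes for all $v$.
The $v_i$ with $f(v_i)>f(v)$ also form a prefix, found by binary search.
If both prefixes are nonempty, add an edge to $v$ from the last element of the shorter one.

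Every edge added is a violating pair, and consecutive elements of each chain are joined.
So doing this for all chains gives a violator dag of $S$.
It has at most $p|S|$ edges, and takes $p$ passes over $G[S]$ to build.

Start with singleton intervals and merge adjacent pairs, level by level.
At each merge, use the chains of the two halves to build a violator dag of their union.
Then use a flow to find a smallest chain partition of the union.
If all intervals on one level have at most $\rho$ chains, the next level takes $\Ot(\rho m+\mathcal F(O(\rho n)))$ time.
No antichain has more than $n-k$ elements, so $\rho\le n-k$ throughout.
We obtain a violator dag of $V$ with $O((n-k)n)$ edges, and hence an exact regression for the weights $w$, in $\Ot((n-k)m)$ time.

Running this in alternation with the two algorithms of the previous subsection proves Theorem~\ref{thm:main} b).~$\Box$

\subsection{Approximating the Unchanged Values}

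When $k$ is close to $n$, an error of $(1+\varepsilon)k$ may say nothing about the number of values kept.
For example, on a linear order $n-k$ is the length of a longest nondecreasing subsequence, which may be tiny.

Suppose all weights are 1, and let $\rho=\lceil\sqrt{n/\varepsilon}\,\rceil$.
Run the algorithm of Section~\ref{sec:width}, abandoning it if the smallest chain partition of some interval has more than $\rho$ chains.
This takes $\Ot(\rho m)$ time, and if it finishes the result is exact.

If it is abandoned then $\rho<n-k$.
Apply Theorem~\ref{thm:main} a) with $\varepsilon'=\varepsilon\rho/n$.
Since $1/\varepsilon'\le\sqrt{n/\varepsilon}$, the time is $\Ot(m\sqrt{n/\varepsilon})$.
The excess error is at most $\varepsilon'k$, which is at most $\varepsilon k$ and also at most $\varepsilon\rho<\varepsilon(n-k)$.
This proves c), and completes the proof of Theorem~\ref{thm:main}.~$\Box$

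\section{Final Remarks}\label{sec:final}

The factor $1/\varepsilon$ cannot be substantially reduced without progress on a basic reachability problem.
In All-Nodes $\ell$-Cycle, a digraph has layers $V_1,\ldots,V_\ell$, with edges only from each layer to the next, cyclically.
The question is whether every vertex of $V_1$ lies on an $\ell$-cycle.
Abboud et al.~\cite[Hypothesis 1.3]{ADLV} conjecture that there is no $\delta>0$ for which this can be decided in $O(n^{2-\delta})$ time for all $\ell\ge3$ on graphs with $n^{1+o(1)}$ edges.

\begin{proposition}\label{prop:lower}
Fix $0<a\le1$ and $\delta>0$.
Under this hypothesis, no algorithm achieves error at most $(1+\varepsilon)\OPT$ for $\varepsilon=n^{-a}$ in $O(m^{1-\delta}/\varepsilon)$ time, even with weights in $\{0,1\}$.
\end{proposition}
\pf
Split each $v\in V_1$ into a source $v'$ with its outgoing edges and a sink $v''$ with its incoming edges.
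Add one more source preceding all vertices, to make the graph connected.
This gives a dag, whose number of vertices we now call $n$.
The vertex $v$ is on an $\ell$-cycle iff $v'\prec v''$.

Take a group $v_1,\ldots,v_p$ of $p\le1/\varepsilon$ vertices of $V_1$.
Set $f(v_i')=2i+1$ and $f(v_i'')=2i$, and give these vertices weight 1.
All other vertices have weight 0 and value 0.
If every $v_i$ is on a cycle, there are $p$ disjoint violating pairs of weight-1 vertices, so $\OPT\ge p$.
If $v_i$ is not, then $\{v_j':j\le i\}\cup\{v_j'':j\ge i\}$ contains no violating pair, so $\OPT\le p-1$.
Since $(1+\varepsilon)(p-1)<p$, the approximation distinguishes the two cases.
There are $O(\varepsilon n)$ groups, so the total time would be $O(nm^{1-\delta})=n^{2-\delta+o(1)}$.\qed

\begin{table}
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}\hline
goal & Stout~\cite{Stout21}, exact & here & Thm~\ref{thm:main}\\ \hline
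exact, time & $\min\{nm,n^\omega\}$ & $\min\{km,(n-k)m,n^2k^{\omega-2}\}$ & b)\\ \hline
exact in $\Ot(nm)$ time, space & $n^2$ & $m$ & a)\\ \hline
error $\le(1+\varepsilon)\OPT$, time & $\min\{nm,n^\omega\}$ & $m/\varepsilon$ & a)\\ \hline
keep $\ge(1-\varepsilon)(n-k)$, time & $\min\{nm,n^\omega\}$ & $m\sqrt{n/\varepsilon}$ & c)\\ \hline
\end{tabular}
\end{center}
\caption{$L_0$ isotonic regression on arbitrary dags, omitting logarithmic factors. The last row is for unweighted functions. For the third row see also the discussion of~\cite{Azarmehr} in the Introduction.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the bounds.
The logarithmic factors in part a) are large, and we have not tried to reduce them or to assess the algorithm in practice.
The algorithms of Section~\ref{sec:few} for part b) are much simpler, and each needs only $O(\log n)$ maximum flows.

Section~\ref{sec:L0} uses the dag only to find maximal $b$-matchings and neighborhoods.
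It therefore applies to minimum weight vertex cover in any bipartite graph that is too large to list but supports these operations.

Two questions remain.
We do not know whether the factor $\sqrt n$ in part c) is necessary, nor whether the same bound holds for arbitrary weights.

\end{document}
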